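# An Exact Limit on Varying the Parameters of the PRP–HS Conjugate Gradient Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** The PH⁺ conjugate gradient formula of Chen and Zhao has four parameters, which may change at every iteration. We determine how freely they may change under the strong Wolfe–Powell line search with $2\delta+\sigma\le1$. We consider parameter sequences in compact subsets of the region where $0<\mu_4<\mu_1$ and the authors' sufficient descent condition holds. Each sequence determines numbers $\Gamma_k$ through an explicit recursion. The method converges on all problems with a bounded level set and a Lipschitz gradient, with an iteration bound independent of the dimension, if and only if
$$\sum_k\Big(\frac{\Gamma_k}{\Gamma_1+\dots+\Gamma_k}\Big)^2=\infty .$$
If $\sum\Gamma_k<\infty$, it can fail on a strongly convex function of two variables. For $\sigma<1/2$ and $\mu_1=\mu_2+\mu_3$, we find the exact threshold for $\mu_4/\mu_1$ above which the weights of the PRP and HS denominators may vary arbitrarily in a given admissible range. In the same setting, the pairs of parameter vectors between which one may switch safely do not form a semialgebraic set. An example gives two convergent choices whose alternation can fail on quadratics with condition number arbitrarily close to 1.

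**Key words:** unconstrained optimization, conjugate gradient method, Wolfe–Powell conditions, global convergence, counterexample, lower spectral radius

---

Nonlinear conjugate gradient methods minimize a smooth function $f$ with gradient $g$ by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{0.1}$$
The strong Wolfe–Powell (SWP) line search accepts $\alpha_k>0$ when
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{0.2}$$
where $0<\delta<\sigma<1$. Chen and Zhao [1] mixed the denominators of the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) formulas in the PH⁺ formula
$$\beta_{k+1}=\frac{\max\{0,\ \mu_{1k}\|g_{k+1}\|^2-\mu_{4k}|g_{k+1}^Tg_k|\}}{\mu_{2k}|(g_{k+1}-g_k)^Td_k|+\mu_{3k}\|g_k\|^2}. \tag{0.3}$$
We index the parameters by the step just completed.

Their convergence arguments compare (0.3) with the Dai–Yuan (DY) value when $\mu_{1k}\le\mu_{2k}$, and with the Fletcher–Reeves (FR) value when $\mu_{1k}\le\mu_{3k}$. Neither case includes the choice $\mu_{1k}=\mu_{2k}+\mu_{3k}$ with positive parameters. This is the choice that reproduces the linear conjugate gradient method and the one that they tested. They close by asking for further study of the parameters.

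Al-Baali [2] proved the convergence of the FR method for $\sigma<1/2$. Gilbert and Nocedal [3] extended this to $|\beta_k|\le\beta_k^{FR}$, showed that a larger constant multiple is not allowed, and introduced Property (\*) for PRP-type formulas. Dai and Yuan [4] proved convergence for a *fixed* convex combination of the FR and DY denominators, using the fact that the product of the $\beta_k$ telescopes. Their three-parameter family [5] allows variable weights and is analyzed with Powell's restart criterion. More general sufficient conditions are given in [6] and, as Property (#), in [7]. Powell [8] described how the FR method becomes trapped in small steps. The counterexamples of Powell [9] and Diao [10] concern fixed updates that enforce conjugacy. We know of no earlier necessary and sufficient condition for arbitrary parameter sequences in these families.

In this paper we give such a condition for (0.3). Section 1 replaces the telescoping product by a product of $2\times2$ matrices. Section 2 proves the convergence criterion and constructs matching counterexamples. Section 3 derives a sharp bound on $\mu_4/\mu_1$ and shows that no finite system of polynomial inequalities describes the safe pairs of parameter vectors. Section 4 contains examples, and Section 5 concludes.

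## 1 Algorithm

Throughout, $2\delta+\sigma\le1$. This is needed only for the counterexamples, and it holds for the values $\delta=0.01$, $\sigma=0.1$ used in [1]. A vector $\mu=(\mu_1,\mu_2,\mu_3,\mu_4)$ is *admissible* if
$$0<\mu_4<\mu_1,\qquad \mu_2>\frac{\sigma}{1-\sigma}\mu_1,\qquad \mu_3\ge0 .$$
The second inequality is the descent condition of [1]. We allow $\mu_3=0$ as a useful limiting case. A *schedule* is a sequence $(\mu_k)_{k\ge1}$ in a compact set of admissible vectors. For a schedule, put
$$\theta=\sup_k\frac{\sigma\mu_{1k}}{(1-\sigma)\mu_{2k}}<1,\qquad a_k=\mu_{1k}-\mu_{4k}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the compact set, $\delta$ and $\sigma$.

**Algorithm 1.1**

*Step 0.* Choose $x_1$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise take any $\alpha_k$ satisfying (0.2).

*Step 2.* Compute $x_{k+1}$ and $d_{k+1}$ from (0.1) and (0.3). Increase $k$ and return to Step 1.

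A *run* is any sequence obtained in this way. Our convergence statements concern all runs, and our counterexamples exhibit one run. We write
$$s_k=x_{k+1}-x_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad h_k=\frac{\|g_k\|}{\|d_k\|},\quad w_k=\frac{\|g_k\|^2}{\|d_k\|},\quad \tau_k=\sum_{j\le k}w_j,$$
$$r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad \chi_k=\frac{|g_{k+1}^Tg_k|}{\|g_{k+1}\|^2},\quad \xi_k=\beta_{k+1}\frac{\|g_k\|^2}{\|g_{k+1}\|^2},$$
and $b_k=\max\{0,\mu_{1k}-\mu_{4k}\chi_k\}$. Thus $|l_k|\le\sigma$ and $g_k^Tu_k=-r_kw_k$.

**Lemma 1.1** *Every run satisfies*
$$\xi_k=\frac{b_k}{\mu_{2k}(1-l_k)r_k+\mu_{3k}},\qquad r_{k+1}=1+\xi_kl_kr_k,\qquad |r_k-1|\le\theta, \tag{1.1}$$
$$\Big(\xi_k\frac{w_{k+1}}{w_k}\Big)^2=1-(2r_{k+1}-1)h_{k+1}^2,\qquad \|u_{k+1}-u_k\|\le2h_{k+1}. \tag{1.2}$$

**Proof** We have $r_1=1$. If $r_k>0$, the two identities in (1.1) follow from (0.1) and (0.3). They give $|\xi_kl_kr_k|\le\theta$, so (1.1) holds by induction. This is the sufficient descent argument of [1].

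Let $t=\beta_{k+1}\|d_k\|/\|d_{k+1}\|=\xi_kw_{k+1}/w_k\ge0$. Then $tu_k=u_{k+1}+g_{k+1}/\|d_{k+1}\|$, and squaring gives the identity in (1.2). Also $|1-t|\le h_{k+1}$, which gives the inequality. ∎

For $0<b\le\mu_{1k}$ and $|l|\le\sigma$, define
$$M_k(b,l)=\begin{pmatrix}p(1-l)+l&q\\ p(1-l)&q\end{pmatrix},\qquad p=\frac{\mu_{2k}}b,\quad q=\frac{\mu_{3k}}b .$$
These matrices are nonnegative, because $|l|\le\theta p(1-l)$. When $b_k>0$, (1.1) reads
$$M_k(b_k,l_k)\binom{r_k}{1}=\frac1{\xi_k}\binom{r_{k+1}}{1}. \tag{1.3}$$
The derivative of the logarithm of each nonzero entry with respect to $\log(1/b)$ lies in $[\frac1{1+\theta},\frac1{1-\theta}]$. Hence, entrywise,
$$(b'/b)^{1/2}M_k(b',l)\le M_k(b,l)\le(b'/b)^{1/(1-\theta)}M_k(b',l)\qquad(0<b\le b'\le\mu_{1k}). \tag{1.4}$$

For a small step away from a stationary point, $\chi_k$ is close to 1 and $b_k$ is close to $a_k$. This suggests defining, for sequences $l=(l_i)$ in $[-\sigma,\sigma]$ and $j\le k$,
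$$P(j,k;l)=(0,1)\,M_{k-1}(a_{k-1},l_{k-1})\cdots M_j(a_j,l_j)\binom11,$$
$$\Gamma_k=\min_lP(1,k;l),\qquad S_k=\Gamma_1+\dots+\Gamma_k .$$
In particular $\Gamma_1=1$. These numbers depend only on $\sigma$ and the schedule.

**Lemma 1.2** *Put $p_j=\mu_{2j}/a_j$ and $q_j=\mu_{3j}/a_j$.*

(a) *Start from $(Y,Z)=(1,1)$ and apply, for $j=k-1,\dots,1$, the map*
$$(Y,Z)\mapsto\big((p_j+q_j)Y-\sigma|(1-p_j)Y-Z|,\ \ q_jY\big). \tag{1.5}$$
*The final value of $Y$ is $\Gamma_k$.*

(b) *We have $c\le\Gamma_{k+1}/\Gamma_k\le C$, and $P(j,k;l)\ge c\,\Gamma_k/\Gamma_j$ for all $l$ and $j\le k$.*

(c) *There is one sequence $l^*$, with $l_1^*=0$, such that $P(j,k;l^*)\le C\,\Gamma_k/\Gamma_j$ for all $j\le k$.*

**Proof** (a) Write a nonnegative row vector as $(Y-Z,Z)$. Multiplying it by $M_j(a_j,l)$ gives
$$Y'=(p_j+q_j)Y+l\big((1-p_j)Y-Z\big),\qquad Z'=q_jY .$$
Only the first entry of the new row depends on $l$. All remaining factors are nonnegative, so it is optimal to minimize that entry.

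(b) By the induction in Lemma 1.1, the first $j-1$ matrices map $(1,1)^T$ to $P(1,j;l)(r,1)^T$ with $|r-1|\le\theta$. Hence
$$1-\theta\le\frac{P(1,k;l)}{P(1,j;l)\,P(j,k;l)}\le1+\theta. \tag{1.6}$$
The first claim follows from $c\le P(k,k+1;l)\le C$. For the second, choose $l_1,\dots,l_{j-1}$ optimally for $\Gamma_j$.

(c) Let $l$ be optimal for $\Gamma_N$, and let $k\le N$. Compare it with the sequence whose first $k-1$ terms are optimal for $\Gamma_k$ and whose other terms are unchanged. By (1.6), $P(1,k;l)\le\frac{1+\theta}{1-\theta}\Gamma_k$. A termwise limit along a subsequence $N\to\infty$ has this property for every $k$, and (1.6) then gives the bound. Replacing its first term by 0 changes only the constant. ∎

## 2 Global convergence results

**Assumption A** The level set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B** The function $f$ is continuously differentiable, and $g$ is Lipschitz continuous on $\Omega$.

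The *size* of a problem is the largest of four numbers: the diameter of $\Omega$, the Lipschitz constant of $g$ on $\Omega$, $\|g_1\|$, and $f(x_1)-\inf f$. In $\mathbb R^n$ it is finite under Assumptions A and B.

We call a schedule *uniformly convergent* if for all $R,\varepsilon>0$ there is an $N$ with the following property. Every run on every problem of size at most $R$, in any dimension, reaches $\|g_k\|\le\varepsilon$ for some $k\le N$. This implies that each run terminates or satisfies $\liminf\|g_k\|=0$.

**Theorem 2.1** *A schedule is uniformly convergent if*
$$\sum_{k\ge1}(\Gamma_k/S_k)^2=\infty. \tag{2.1}$$

**Proof** Suppose that $\|g_k\|>\varepsilon$ for all $k\le N$. In this proof, constants may also depend on $R$ and $\varepsilon$. Since $\|g_k\|\le R+R^2$, the numbers $h_k$ and $w_k$ are comparable. They are bounded because $r_kh_k\le1$.

The SWP conditions give Zoutendijk's estimate
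$$f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)r_k^2w_k^2/R .$$
Therefore
$$\sum_{k\le N}w_k^2\le C,\qquad\sum_{k\le N}h_k^2\le C. \tag{2.2}$$

Call step $i<N$ *exceptional* if $h_{i+1}>1/2$. By (2.2), there are at most $C$ such steps. Each of them satisfies $w_{i+1}/w_i\ge c\,\Gamma_{i+1}/\Gamma_i$, by Lemma 1.2(b).

Suppose that none of the steps $j,\dots,k-1$ is exceptional. Then (1.2) shows that $b_i>0$ for these steps. Together with (2.2), it gives
$$w_k/w_j\ge c\prod_{i=j}^{k-1}\xi_i^{-1}.$$
Since $|\chi_i-1|\le R\|s_i\|/\varepsilon$, we have $b_i\le a_ie^{C\|s_i\|}$. By (1.4), $M_i(b_i,l_i)\ge e^{-C\|s_i\|}M_i(a_i,l_i)$. Now (1.3) and Lemma 1.2(b) yield
$$\frac{w_k}{w_j}\ge c\,\frac{\Gamma_k}{\Gamma_j}\exp\Big(-C\sum_{i=j}^{k-1}\|s_i\|\Big). \tag{2.3}$$
Splitting at the exceptional steps extends (2.3) to all $j\le k\le N$, with a smaller $c$.

As in [3], a bounded path can be long only if it turns. For $j<k$, summation by parts and (1.2) give
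$$\sum_{i=j}^{k-1}\|s_i\|=u_{k-1}^T(x_k-x_j)+\sum_{i=j+1}^{k-1}(u_{i-1}-u_i)^T(x_i-x_j)\le R+C(\tau_k-\tau_j).$$
So, for some constant $E>0$,
$$\Gamma_j\,w_ke^{E\tau_k}\ge c\,\Gamma_k\,w_je^{E\tau_j}\qquad(j\le k).$$
Since $\tau_k\ge w_1>\varepsilon$,
$$\sum_{j\le k}w_je^{E\tau_j}\ge\int_0^{\tau_k}e^{Et}\,dt\ge c\,e^{E\tau_k}.$$
Summing the preceding inequality over $j\le k$ therefore gives $w_k\ge c\,\Gamma_k/S_k$. By (2.2), $\sum_{k\le N}(\Gamma_k/S_k)^2\le C$. Under (2.1), this bounds $N$. ∎

For the converse we follow Powell's strategy [9] of prescribing the iterates first and the function afterwards. Every step will have $l_k=l_k^*$, and will be of one of two kinds.

A *long step* is one with $\chi_k\le0.9$.

A *short step* is the step $s_k=(1-l_k)r_kw_ku_k$ on a quadratic with identity Hessian. Here $g_{k+1}=g_k+s_k$, so the slope ratio is indeed $l_k$. The quadratic decreases by $\frac12(1-l_k^2)r_k^2w_k^2$. Thus (0.2) holds, because $(1+l_k)/2\ge\delta$. Moreover,
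$$\|g_{k+1}\|^2=\|g_k\|^2-(1-l_k^2)r_k^2w_k^2,\qquad g_{k+1}^Tg_k=\|g_{k+1}\|^2+l_k(1-l_k)r_k^2w_k^2. \tag{2.4}$$

**Lemma 2.1** *There are constants $\omega\in(0,10^{-6}]$, $\gamma>0$ and $C_0\ge1$ with the following property. Suppose that each of the steps $1,\dots,k$ is short or long, that $\frac12\le\|g_i\|\le2$ for $2\le i\le k+1$, and that $\sum_{i\le k}w_i^2\le\omega$. Then $w_{k+1}\le10^{-3}$, and*
$$\frac{w_{k+1}}{w_j}\le C_0\frac{\Gamma_{k+1}}{\Gamma_j}e^{-\gamma N(j,k)}\qquad(j\le k+1), \tag{2.5}$$
*where $N(j,k)$ counts the long steps among $j,\dots,k$.*

*For $i\le k$, the angle from $u_i$ to $u_{i+1}$ lies in $[w_{i+1}/3,\,3w_{i+1}]$. Over a long step and the short steps that follow it, these rotations take place in one plane and have one orientation.*

**Proof** For a short step, (2.4) gives $b_i\ge a_ie^{-Cw_i^2}$ when $\omega$ is small. For a long step, $b_i\ge a_i+\mu_{4i}/10\ge a_ie^{2\gamma}$ for a suitable $\gamma>0$. In both cases $\xi_i\ge c$.

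By (1.2),
$$(\xi_iw_{i+1}/w_i)^2\le1+4w_{i+1}^2 .$$
For small $\omega$ this implies $w_{i+1}\le Cw_i\le10^{-3}$. It then also gives $w_{k+1}/w_j\le C\prod_{i=j}^k\xi_i^{-1}$. Inequality (2.5) follows from (1.3), (1.4) and Lemma 1.2(c).

Next,
$$u_i\wedge u_{i+1}=\frac{w_{i+1}}{\|g_{i+1}\|^2}\,g_{i+1}\wedge u_i,\qquad |g_{i+1}^Tu_i|\le2w_i .$$
The angle is acute by (1.2), and the stated bounds follow. Finally, $g_{i+1}\wedge u_{i+1}$ is a positive multiple of $g_{i+1}\wedge u_i$, and a short step has $g_{i+1}\wedge u_i=g_i\wedge u_i$. This proves the last claim. ∎

**Theorem 2.2** *If $\sum\Gamma_k<\infty$, there are a strongly convex $C^\infty$ function on $\mathbb R^2$ and a run that converges to a nonstationary point.*

**Proof** For small $\varepsilon>0$, prescribe
$$x_1=(-1,1),\qquad g_1=(-\varepsilon,0),\qquad x_2=g_2=(0,1).$$
The first step has $l_1=\chi_1=0$, so it is long. Afterwards take short steps on $\frac12\|x\|^2$.

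Induction with (2.4) and (2.5), taking $j=1$, gives $w_k\le C_0\varepsilon\Gamma_k$. Hence the length and the total rotation of the path after $x_2$ are $O(\varepsilon)$, and $\|x_k\|^2\ge1-O(\varepsilon^2)$ for $k\ge2$. For small $\varepsilon$, the iterates converge, and for $k\ge2$,
$$x_k^{(1)}\ge0,\qquad\|x_k-x_1\|^2\le2,\qquad\tfrac12\|x_k\|^2\ge\tfrac12-\tfrac\varepsilon8 .$$

Choose a smooth $\phi$ with $\inf\phi''>0$, $\phi(t)=t^2/2$ for $t\ge0$, and $\phi(-1)\le\varepsilon/4$. For instance, let $\phi''$ rise from $\varepsilon/8$ to 1 on $[-\varepsilon/8,0]$. Put
$$F_1(x)=\phi(x^{(1)})+\tfrac12(x^{(2)})^2,\qquad F_2(x)=\tfrac{1+\varepsilon}2+g_1^T(x-x_1)+\tfrac\varepsilon8\|x-x_1\|^2 .$$
Then $F_2-F_1\ge\varepsilon/4$ at $x_1$, and $F_1-F_2\ge\varepsilon/8$ at every later iterate.

Let $\zeta$ be smooth and convex, with $\zeta(t)=|t|$ for $|t|\ge\varepsilon/16$, and set
$$f=\tfrac12\big(F_1+F_2+\zeta(F_1-F_2)\big).$$
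Its Hessian is a convex combination of the Hessians of $F_1$ and $F_2$ plus a positive semidefinite matrix. So $f$ is strongly convex, and it satisfies Assumptions A and B. It has the prescribed gradients. The first step decreases it by $\varepsilon/2\ge\delta\varepsilon$, so all steps satisfy (0.2). Finally, $g_k=x_k$ for $k\ge2$, and this tends to a nonzero limit. ∎

**Theorem 2.3** *If (2.1) fails, there are a $C^\infty$ function on $\ell^2$, with bounded level sets and a globally Lipschitz gradient, and a run with $\inf\|g_k\|>0$. Consequently, a schedule is uniformly convergent if and only if (2.1) holds.*

**Proof** Put $\eta_k=\Gamma_k/(\varepsilon^{-1}+S_k)$. By dominated convergence, $\sum\eta_k^2\to0$ as $\varepsilon\to0$. A constant $K\ge2$, independent of $\varepsilon$, is specified below. Choose $\varepsilon\le1$ with $K^2\sum\eta_k^2\le\omega$.

*Construction.* Let $e_0,e_1,\dots$ be an orthonormal basis, and let $z_i=100e_i$. The run consists of phases. Phase $i$ occupies the indices $m_i,\dots,n_i$, where $m_{i+1}=n_i+1$, and it stays near $z_i$. Once $x_{m_i}$ is known, define $L_i>0$ and a unit vector $t_i$ by
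$$L_it_i=z_{i+1}-x_{m_i}.$$
Phase 0 has $m_0=n_0=1$, $x_1=z_0$ and $g_1=-\varepsilon t_0$. Let $Q_0(x)=\frac12\|x-x_1+g_1\|^2$.

To begin phase $i\ge1$, put $n=n_{i-1}$ and $x_{m_i}=x_n+L_{i-1}u_n$. Write
$$t_i=\cos\varphi_i\,u_n+\sin\varphi_i\,\nu_i,\qquad \nu_i\perp u_n,\quad\|\nu_i\|=1,\quad0<\varphi_i<\pi .$$
Prescribe
$$g_{m_i}=-l_n^*r_nw_nu_n-\nu_i .$$
Let $Q_i$ be the quadratic with identity Hessian that has this gradient at $x_{m_i}$ and satisfies
$$Q_i(x_{m_i})=Q_{i-1}(x_n)-\delta L_{i-1}r_nw_n. \tag{2.6}$$
With these data, step $n$ has slope ratio $l_n^*$ and satisfies (0.2).

Continue with short steps on $Q_i$. The directions rotate from $u_n$ towards $\nu_i$. Let $k_i$ be the first index at which the total rotation from $u_n$ is at least $\varphi_i$. Let $J_i$ be the shortest block of consecutive indices that starts at $k_i$ and has
$$\sum_{k\in J_i}\eta_k\ge\frac1{100K}.$$
End the phase at an index $n_i\in J_i$ that minimizes $\eta_k$ on $J_i$. If $k_i$ or $J_i$ does not exist, the phase continues forever.

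*Induction.* We show that the construction is well defined and that
$$w_k\le K\eta_k. \tag{2.7}$$
This holds for $k=1$, since $w_1=\varepsilon$. Suppose that it holds up to $k$. Then $\sum_{j\le k}w_j^2\le\omega$, and the part of the run built so far has the following properties.

(i) By (2.4), $0.9\le\|g_j\|\le1.1$ for $2\le j\le k+1$. Thus any two points of one phase are less than 3 apart.

(ii) We have $K\sum_{J_i}\eta_j\le0.011$. The same bound holds for the tail sum from $k_i$ if $J_i$ does not exist. So the rotation in phase $i$ exceeds $\varphi_i$ by at most $0.04$. Therefore $\|u_{n_i}-t_i\|\le0.04$, and the sum of the $w_j$ over a phase is at most 12.

(iii) We have $\|x_{m_i}-z_i\|\le10$. Indeed, this bound implies $L_i<152$, and then
$$\|x_{m_{i+1}}-z_{i+1}\|\le\|x_{n_i}-x_{m_i}\|+L_i\|u_{n_i}-t_i\|<10 .$$

(iv) For $n=n_{i-1}$, the vectors $x_{m_i}$, $u_n$ and $g_n$ lie in $\operatorname{span}\{e_0,\dots,e_i\}$. The $e_{i+1}$-component of $t_i$ is $100/L_i>0.6$. So both $\sin\varphi_i$ and the $e_{i+1}$-component of $\nu_i$ exceed $0.6$. Hence $|\nu_i^Tg_n|\le0.8\|g_n\|$ and $\chi_n\le0.88+4\omega<0.9$. The steps between phases are therefore long.

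Lemma 2.1 now applies to steps $1,\dots,k$. By (ii), $\tau_{k+1}-\tau_j\le12N(j,k)+13$. With $E=\gamma/12$ and $C_1=C_0e^{13E}$, inequality (2.5) gives
$$\Gamma_jw_{k+1}\le C_1\Gamma_{k+1}\,w_je^{-E(\tau_{k+1}-\tau_j)}\qquad(j\le k+1).$$
Since all $w_j\le1$, comparison with an integral shows that
$$\sum_{j\le k+1}w_je^{-E(\tau_{k+1}-\tau_j)}\le e^E/E .$$
Summing over $j$ yields $S_{k+1}w_{k+1}\le C_1(e^E/E)\Gamma_{k+1}$. The case $j=1$ alone yields $\varepsilon^{-1}w_{k+1}\le C_1\Gamma_{k+1}$. Adding the two proves (2.7) for $k+1$, with $K=\max\{2,\,C_1(1+e^E/E)\}$.

*The total decrease is finite.* The indices in $J_i$ account for a rotation of at most $0.04$, whereas $\varphi_{i+1}>0.6$. So the blocks $J_i$ are disjoint. By the choice of $n_i$,
$$\sum_{i\ge1}w_{n_i}\le K\sum_{i\ge1}\eta_{n_i}\le100K^2\sum_i\sum_{k\in J_i}\eta_k^2<\infty .$$
Thus the decreases (2.6) are summable. The decreases in the short steps are summable because $\sum w_k^2<\infty$. It follows that the affine functions $Q_i(x)-\frac12\|x\|^2$ have uniformly bounded coefficients.

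*The function.* Let $\psi$ be smooth, equal to 1 on $[0,20^2]$ and to 0 on $[60^2,\infty)$. Set
$$f(x)=\tfrac12\|x\|^2+\sum_i\psi(\|x-z_i\|^2)\Big(Q_i(x)-\tfrac12\|x\|^2\Big).$$
The supports of the summands are more than 20 apart. Hence $f$ is smooth with a bounded Hessian, and $f-\frac12\|x\|^2$ is bounded. By (i) and (iii), $f=Q_i$ near every point of phase $i$. The constructed sequence is therefore a run on $f$, with $\|g_k\|\ge\min\{\varepsilon,0.9\}$ for all $k$.

Finally, restrict $f$ to $\operatorname{span}\{e_0,\dots,e_{N+1}\}$. The first $N$ iterates and gradients are unchanged, and the size of the problem is bounded independently of $N$. So the schedule is not uniformly convergent. ∎

Define the *growth rate* of a schedule by $\rho=\limsup\Gamma_k^{1/k}$.

**Corollary 2.1** *If $\rho>1$, the schedule is uniformly convergent. If $\rho<1$, it can fail on a strongly convex function of two variables.*

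**Proof** If (2.1) fails, then $S_k/S_{k-1}\to1$, and so $\rho\le1$. The second claim follows from Theorem 2.2. ∎

**Corollary 2.2** *A constant schedule is uniformly convergent if and only if $\mu_1<\mu_2+\mu_3+\mu_4$. If $\mu_1>\mu_2+\mu_3+\mu_4$, then $\rho<1$.*

**Proof** Let $v=p+q=(\mu_2+\mu_3)/(\mu_1-\mu_4)$. Then
$$(p,q)M_k(a_k,l)=\big(p\,[1+(v-1)(1-l)],\ qv\big).$$
If $v>1$, this gives $\Gamma_k\ge c\,[1+(1-\sigma)(v-1)]^k$. If $v=1$, it gives $c\le\Gamma_k\le C$, so (2.1) fails. If $v<1$, the choice $l\equiv0$ gives $\Gamma_k\le v^{k-1}$. ∎

**Remark 2.1** The identity for $v=1$ is the telescoping property of [4]. Corollary 2.2 covers the vector $(3,2,1,1)$ tested in [1]. It also shows that Theorem 2.2 of [1], which is printed without a further restriction on the parameters, needs one. For $\sigma=0.1$, the admissible vector $(5,2,1,1)$ can fail.

## 3 Choice of the parameters

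From now on $\sigma<1/2$, and we consider vectors with $\mu_1=\mu_2+\mu_3$. By Corollary 2.2, each of them is convergent when used alone. Up to scaling, they correspond to the pairs $(p,q)$ with $q\ge0$, $v=p+q>1$ and $p/v>\sigma/(1-\sigma)$, through
$$\mu=(1,\ p/v,\ q/v,\ 1-1/v).$$

A finite set $\mathcal P$ of vectors is *safe* if, for every schedule in $\mathcal P$, every run on every problem in every $\mathbb R^n$ satisfying Assumptions A and B terminates or has $\liminf\|g_k\|=0$. Adaptive rules are included, since each of their runs realizes some schedule.

Let $G_k$ be the least value of $\Gamma_{k+1}$ over the schedules in $\mathcal P$. The number $\rho(\mathcal P)$ below is a lower spectral radius in the sense of Gurvits [11].

**Lemma 3.1** *The limit $\rho(\mathcal P)=\lim G_k^{1/k}$ exists and depends continuously on the elements of $\mathcal P$. The growth rate of a periodic schedule depends continuously on its entries. The set $\mathcal P$ is safe if $\rho(\mathcal P)>1$, and unsafe if $\rho(\mathcal P)<1$.*

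**Proof** By (1.6), $(1-\theta)G_jG_k\le G_{j+k}\le(1+\theta)G_jG_k$. Fekete's lemma gives
$$\rho(\mathcal P)=\sup_k\big((1-\theta)G_k\big)^{1/k}=\inf_k\big((1+\theta)G_k\big)^{1/k}.$$
One $\theta<1$ serves for all nearby sets, so $\rho(\mathcal P)$ is both lower and upper semicontinuous. The same argument applies to a periodic schedule along multiples of its period.

If $\rho(\mathcal P)>1$, every schedule has growth rate above 1. If $\rho(\mathcal P)<1$, then $(1+\theta)G_k<1$ for some $k$, and repeating a minimizing block gives growth rate below 1. Now apply Corollary 2.1. ∎

Fix $\lambda$ with $\sigma/(1-\sigma)<\lambda<1$. Let $\mu'$ correspond to $(p,q)=(\lambda v,(1-\lambda)v)$, where $1<v<1/\lambda$. Let $\mu''$ correspond to $(t,0)$, where $t>1$. Define
$$Y_0=1,\quad Z_0=0,\quad Y_1=v-\sigma(1-p),\quad Z_1=q,$$
$$Y_{n+1}=\big(v+\sigma(1-p)\big)Y_n-\sigma Z_n,\qquad Z_{n+1}=qY_n\qquad(n\ge1), \tag{3.1}$$
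$$\kappa=(1-\sigma)t+\sigma,\qquad V_n=\kappa Y_n-\sigma Z_n .$$

**Lemma 3.2** *We have $0\le Z_n\le Y_n$, and $Y_n$ grows geometrically. For a schedule in $\{\mu',\mu''\}$, a block of $n$ copies of $\mu'$ between two consecutive copies of $\mu''$ contributes exactly the factor $V_n$ to $\Gamma_k$. If $V_n>1$ for all $n\ge0$, then $\rho(\{\mu',\mu''\})>1$.*

**Proof** We use (1.5). Each application of $\mu''$ sets $Z=0$, so the recursion restarts from a multiple of $(1,0)$. One application of $\mu'$ then gives $(Y_1,Z_1)$.

After any application of $\mu'$, we have $Z\ge(q/v)Y\ge(1-p)Y$. This fixes the sign in (1.5) and gives (3.1). The next application of $\mu''$ gives $V_n$. The inequalities $0\le Z_n\le Y_n$ hold because the row vectors are nonnegative.

By the proof of Corollary 2.2, any $n$ consecutive applications of $\mu'$ multiply $Y$ by at least $c\Lambda^n$, for some $\Lambda>1$. Also $V_n\ge(\kappa-\sigma)Y_n$. So if every $V_n>1$, there is $\Lambda_1\in(1,\Lambda]$ with $V_n\ge\Lambda_1^{n+1}$ for all $n$. Including the two incomplete blocks at the ends, we obtain $G_k\ge c\Lambda_1^k$. ∎

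The next theorem gives the exact amount of damping that permits arbitrary changes of the weights.

**Theorem 3.1** *Let $\sigma/(1-\sigma)<\lambda<1$ and $0<m<1$. Let $m^*=1-y^*$, where $y^*$ is the positive root of*
$$\Phi(y)=(1+\sigma^2)y^2+\sigma\big(1-\sigma-(1+\sigma)\lambda\big)y-(1-\sigma)(1+\sigma\lambda).$$
*Then $0<m^*<1-\lambda$. All schedules with*
$$\mu_{1k}=\mu_{2k}+\mu_{3k},\qquad\mu_{2k}\ge\lambda\mu_{1k},\qquad\mu_{4k}\ge m\mu_{1k} \tag{3.2}$$
*are uniformly convergent if and only if $m>m^*$. If $m<m^*$, one of them has period 2, has all parameters positive, and can fail on a strongly convex function of two variables.*

**Proof** The bounds on $m^*$ follow from $\Phi(\lambda)=(1-\sigma)(\lambda^2-1)<0$ and $\Phi(1)=2\sigma(1-\lambda)>0$. The class (3.2) shrinks as $m$ increases, so we may assume $m<1-\lambda$.

Normalize $\mu_{1k}=1$. By (1.4), $P(1,k;l)$ is smallest when every $\mu_{4j}=m$. It is then affine in each weight $\mu_{2j}$, so it is minimized with every weight equal to $\lambda$ or 1. It therefore suffices to consider $\mu'$ and $\mu''$ with $t=v=1/(1-m)$.

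In this case $V_0=\kappa>1$. Also $v+\sigma(1-p)-\kappa=\sigma q$, so (3.1) gives
$$V_{n+1}-\kappa V_n=\sigma q(\kappa-1)Y_n\ge0\qquad(n\ge1).$$
Thus all $V_n$ exceed 1 exactly when $V_1>1$. Expanding $V_1=\kappa(v-\sigma+\sigma\lambda v)-\sigma(1-\lambda)v$ gives
$$(1-m)^2(1-V_1)=\Phi(1-m).$$

If $m>m^*$, then $V_1>1$, and Lemma 3.2 and Corollary 2.1 apply. If $m=m^*$, alternating $\mu'$ and $\mu''$ gives $c\le\Gamma_k\le C$, and Theorem 2.3 applies. If $m<m^*$, this alternation has growth rate $\sqrt{V_1}<1$. By Lemma 3.1, the rate stays below 1 when the weight $\mu_2$ of $\mu''$ is lowered slightly, which makes its $\mu_3$ positive. ∎

The conditions in [1] and in Theorem 3.1 are polynomial inequalities. We now show that a complete answer cannot have this form, even for two vectors. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Kozyakin [12] proved a result of this kind for the stability of products of matrices. It does not apply directly to the special matrices that arise here.

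**Theorem 3.2** *Fix $\sigma<1/2$. Consider pairs of admissible vectors with $\mu_3>0$ and $\mu_1=\mu_2+\mu_3$.*

(a) *The safe pairs do not form a semialgebraic subset of $\mathbb R^8$.*

(b) *For every $N\ge1$ there is a pair for which all schedules of period at most $N$ are uniformly convergent, while a schedule of period $N+1$ can fail on a strongly convex function of two variables.*

**Proof** Keep $\lambda$ fixed. The inequality $V_n>1$ is equivalent to
$$\kappa>\kappa_n(v):=\frac{1+\sigma Z_n}{Y_n},$$
and $\kappa_n$ is a rational function of $v$.

At the endpoint $v=1$ we have $q=1-p$. For $n\ge1$, (3.1) then gives
$$Y_n-\sigma Z_n=1-2\sigma q,\qquad Y_n=1-\sum_{j=1}^n(\sigma q)^j>0 .$$
Thus $\kappa_n(1)=1+2\sigma q/Y_n$ for $n\ge1$, while $\kappa_0=1$. Consequently,
$$\kappa_0(1)<\kappa_1(1)<\kappa_2(1)<\cdots. \tag{3.3}$$

For $1<v<1/\lambda$, Lemma 3.2 gives $\kappa_n(v)\le\sigma+1/Y_n$, which is below 1 for large $n$. So $\kappa^*(v)=\max_n\kappa_n(v)$ exists. By the same lemma, $\rho(\{\mu',\mu''\})$ is above 1 when $\kappa>\kappa^*(v)$, and below 1 when $1<\kappa<\kappa^*(v)$.

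(a) We use two standard facts [13]. Sets defined from semialgebraic sets by real quantifiers are semialgebraic. A semialgebraic function of one variable is real analytic outside a finite set.

Suppose that the safe pairs form a semialgebraic set. Let $\mathcal E$ consist of the points $(v,\kappa)$, with $1<v<1/\lambda$ and $\kappa>1$, such that $\mu'$ forms a safe pair with the vector corresponding to $(t,q')$ for all sufficiently small $q'>0$. Then $\mathcal E$ is semialgebraic. By Lemma 3.1,
$$\kappa^*(v)=\inf\{\kappa:(v,\kappa)\in\mathcal E\}.$$
So $\kappa^*$ is analytic on some interval $(1,1+\varepsilon)$.

At each point of this interval, $\kappa^*$ equals one of countably many functions $\kappa_n$. Some $\kappa_n$ therefore agrees with it at uncountably many points, and hence on the whole interval. This gives $\kappa_n\ge\kappa_{n+1}$ there. Letting $v\downarrow1$ contradicts (3.3).

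(b) By (3.3), we can choose $v$ close to 1 and then $\kappa$ such that
$$\max_{n<N}\kappa_n(v)<\kappa<\kappa_N(v).$$
Then $V_n>1$ for $n<N$, and $V_N<1$. A schedule of period at most $N$ either uses only $\mu'$ or consists of blocks with $n<N$. In both cases its growth rate exceeds 1. The schedule that repeats $N$ copies of $\mu'$ followed by $\mu''$ has growth rate below 1.

These finitely many strict inequalities persist when $(t,0)$ is replaced by $(t,q')$ with small $q'>0$. Corollary 2.1 completes the proof. ∎

## 4 Numerical examples

We use the constants $\delta=0.01$ and $\sigma=0.1$ of [1]. The descent condition is then $\mu_2/\mu_1>1/9$. Table 1 evaluates the formula of Theorem 3.1.

**Table 1** The threshold for $\mu_4/\mu_1$ when $\mu_2/\mu_1$ varies in $[\lambda,1]$

| $\lambda$ | $\downarrow1/9$ | $0.2$ | $0.5$ | $2/3$ | $0.9$ |
|---|---|---|---|---|---|
| $m^*$ | 0.0885 | 0.0797 | 0.0499 | 0.0333 | 0.0100 |

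The ratio $\mu_4/\mu_1=1/3$ tested in [1] therefore permits every sequence of weights bounded away from $1/9$. With sufficiently weak damping, failure occurs even on very well conditioned quadratics.

**Example 4.1** *Use $(200,40,160,1)$ at odd $k$ and $(200,190,10,1)$ at even $k$. Each vector alone is uniformly convergent. Let*
$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}(1,1+\varepsilon),\qquad x_1=(1,1).$$
*For every sufficiently small $\varepsilon>0$, the alternating schedule has a run with $\inf\|g_k\|>0$.*

**Proof** The claim about each vector is Corollary 2.2. For the alternating schedule, choose the steps with $l_k=(-1)^k\sigma$. They satisfy (0.2), and
$$f(x_{k+1})=f(x_k)-(1-\sigma^2)\frac{(g_k^Td_k)^2}{2d_k^THd_k}\ge\sigma^2f(x_k). \tag{4.1}$$
Hence $\chi_k\le\|g_k\|/\|g_{k+1}\|\le10.1$ for small $\varepsilon$, and $b_k\ge189.9$.

For $b=190$, the matrices at odd and even steps are
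$$M'=\frac1{19}\begin{pmatrix}2.5&16\\4.4&16\end{pmatrix},\qquad M''=\frac1{19}\begin{pmatrix}19&1\\17.1&1\end{pmatrix},$$
and
$$M''M'\binom{1.2}{1}=M''\binom{1}{1.12}\le0.96\binom{1.2}{1}.$$
By (1.4) with $\theta=5/9$, the actual matrices satisfy this inequality with $0.97$ in place of $0.96$. So (1.3) gives
$$\Pi_k:=\prod_{j<k}\xi_j\ge c\Lambda^k,\qquad\Lambda=0.97^{-1/2}>1,$$
with $c$ independent of $\varepsilon$.

Let $T_k=\det(g_k,d_k)/\|g_k\|^2$. Since $g_{k+1}=g_k+\alpha_kHd_k$,
$$T_1=0,\qquad T_{k+1}=\xi_k(T_k-\varepsilon D_k),\qquad D_k=\frac{(1-l_k)r_k\,u_k^{(1)}u_k^{(2)}}{u_k^THu_k}.$$
Thus $T_k=-\varepsilon\Pi_k\sum_{j<k}D_j/\Pi_j$, where $|D_j|\le C$ and $D_1\ge c$.

Fix $J$ so large that $\sum_{j>J}|D_j|/\Pi_j\le D_1/2$ for all small $\varepsilon$. When $\varepsilon=0$, the run stays on the diagonal and never reaches 0. By continuity, $D_1,\dots,D_J>0$ for small $\varepsilon$. It follows that $|T_k|\ge c\varepsilon\Lambda^k$ for $k\ge2$.

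The squared cosine of the angle between $d_k$ and $-g_k$ equals $r_k^2/(r_k^2+T_k^2)$. Therefore
$$f(x_{k+1})\ge\big(1-C/T_k^2\big)f(x_k)\qquad(k\ge2).$$
Since $\sum_{k\ge2}T_k^{-2}<\infty$, this and (4.1) give $\inf f(x_k)>0$. Hence $\inf\|g_k\|>0$. ∎

## 5 Conclusions and future work

For schedules in compact sets of admissible vectors, the series test (2.1) is the exact condition for dimension-independent convergence of the PH⁺ method under the SWP line search. For constant parameters it reduces to $\mu_1<\mu_2+\mu_3+\mu_4$. When the weights of the two denominators vary, the term containing $\mu_4$ must compensate for the variation, and Theorem 3.1 gives the exact amount for the class (3.2). For general pairs of vectors, neither finitely many polynomial inequalities nor tests of bounded period can decide safety.

Two cases remain open. If (2.1) fails but $\sum\Gamma_k=\infty$, our counterexample uses an infinite-dimensional space, or finite dimensions that grow with the number of iterations. We have not proved failure in one fixed $\mathbb R^n$ in that case, which can occur only when $\rho=1$. We have also not treated parameters with $\mu_{4k}\ge\mu_{1k}$, or sequences that approach the boundary of the admissible region.

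## References

[1] Chen C L, Zhao Y. A conjugate gradient formula generated by PRP and HS formulas [J]. Guangxi Sciences, 2008, 15(1): 14–19.

[2] Al-Baali M. Descent property and global convergence of the Fletcher–Reeves method with inexact line search [J]. IMA J Numer Anal, 1985, 5: 121–124.

[3] Gilbert J C, Nocedal J. Global convergence properties of conjugate gradient methods for optimization [J]. SIAM J Optim, 1992, 2: 21–42.

[4] Dai Y H, Yuan Y. A class of globally convergent conjugate gradient methods [J]. Science in China, Series A, 2003, 46: 251–261.

[5] Dai Y H, Yuan Y. A three-parameter family of nonlinear conjugate gradient methods [J]. Math Comp, 2001, 70: 1155–1167.

[6] Dai Y H, Yuan Y. A note on the nonlinear conjugate gradient method [J]. J Comput Math, 2002, 20: 575–582.

[7] Dai Y H. Convergence analysis of nonlinear conjugate gradient methods [M]//Optimization and Regularization for Computational Inverse Problems and Applications. Berlin: Springer, 2010.

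[8] Powell M J D. Restart procedures for the conjugate gradient method [J]. Math Program, 1977, 12: 241–254.

[9] Powell M J D. Nonconvex minimization calculations and the conjugate gradient method [M]//Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122–141.

[10] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[11] Gurvits L. Stability of discrete linear inclusion [J]. Linear Algebra Appl, 1995, 231: 47–85.

[12] Kozyakin V S. Algebraic unsolvability of problem of absolute stability of desynchronized systems [J]. Automation and Remote Control, 1990, 51: 754–759.

[13] Bochnak J, Coste M, Roy M F. Real Algebraic Geometry [M]. Berlin: Springer, 1998.
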